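# Two instances can be easier than one: the reach of the Borsuk–Ulam lower bound for sign-rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatami, Hosseini, and Meng used the Borsuk–Ulam theorem to find a partial $n$-bit function that has constant communication complexity with shared randomness and unbounded-error complexity $\Omega(\log n)$. We strengthen this separation and determine where the lower bound behind it stops.

- A second, worst-case instance can take the place of shared randomness. We construct a partial function of unbounded-error complexity at least $(\frac12-o(1))\log n$ for which a *deterministic* 32-bit protocol narrows the answers to any two valid inputs down to two candidates. With $s$ instances, a constant-cost protocol can express one answer through the others while the lower bound rises to $(1-\frac1s-o(1))\log n$. No such example can exceed $\log n+O(1)$.
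- The example is the gap inner product problem in $\mathbb C^d$, with the antipodal map replaced by a scalar rotation of prime order $p$. For a sufficiently narrow promise, the private-coin cost of beating a random guess on $t$ instances is $\max\{0,\log d-t\log p\}$, up to an additive $\log t+5$.
- For one instance and a fixed scalar rotation, the sign-rank remains linear in $d$ for arbitrarily narrow promises exactly when the order of the rotation is a prime power. Otherwise it falls to at most 4.

## 1 Introduction

Our main result is a geometric fact about rotations of spheres, with consequences for communication complexity, sign-rank, and graph colouring.

Write $\mathrm R(\cdot)$ for bounded-error communication complexity with shared randomness and $\mathrm U(\cdot)$ for unbounded-error communication complexity with private randomness. Hatami, Hosseini, and Meng [HHM23] found a partial $n$-bit problem with $\mathrm R=O(1)$ and $\mathrm U=\Omega(\log n)$. By Newman's theorem [New91], this gap cannot be widened. One can still try to take the shared randomness away from the easy side.

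This suggests a question: *if cheap private-coin protocols have no advantage on one instance of a problem, can they have an advantage on two?* The second instance is chosen by an adversary, so it supplies no random bits. For the examples of [HHM23] the answer is no, as we will show. In general the answer is yes, in a strong form.

> *There is a partial $n$-bit problem with $\mathrm U=\Omega(\log n)$ such that, given any two valid inputs, a deterministic 32-bit protocol finds the first answer, the second answer, or their product, and knows which one it has found.*

With $o(\log n)$ bits and private coins, the players cannot beat probability $\frac12$ on one instance. With 32 bits, they can get *both* of two instances right with that same probability. Every problem with such a protocol has $\mathrm R=O(1)$, so this statement implies the separation of [HHM23].

The construction exploits a threshold in the Borsuk–Ulam argument. The problem in [HHM23] asks whether a unit vector $y$ is close to $x$ or to $-x$. We work in $\mathbb C^d$ and ask whether $y$ is close to $x$ or to $e^{2\pi i/p}x$, for a prime $p$. The topological lower bound is then roughly the dimension divided by the size of an orbit. Passing to two instances doubles the dimension but squares the size of an orbit. For $d\approx p^2/4$, the obstruction is therefore large for one instance and absent for two. Most of our work goes into turning its absence into a deterministic protocol of constant cost.

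The same analysis shows how special the antipodal map is.

> *For arbitrarily narrow promises, the lower bound of [HHM23] extends to scalar rotations of prime-power order, and to no other scalar rotations.*

The rest of the introduction gives the precise statements and compares them with earlier work.

### 1.1 Notation

Logarithms are in base 2. A subscript in $O_s(\cdot)$ or $\Omega_s(\cdot)$ allows the constant to depend on $s$.

Let $\mathbf S$ be the unit sphere of $\mathbb C^d$, and let $z(j)$ be the $j$-th coordinate of $z\in\mathbf S$. An *$\eta$-net* is a finite set $N\subset \mathbf S$ such that every point of $\mathbf S$ is at distance less than $\eta$ from $N$. By comparing volumes, there is one of size at most $(1+2/\eta)^{2d}$. On $\mathbf S^t$ we use the metric $\operatorname{dist}(x,y)=\max_i\|x_i-y_i\|$.

Given a complex number $\lambda$ of modulus one, $g\in\mathbb Z^t$ acts isometrically on $\mathbf S^t$ by
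$$g\cdot x=(\lambda^{g_1}x_1,\dots,\lambda^{g_t}x_t).$$
We call the elements of $\{0,1\}^t$ *corners*. If $\lambda$ has finite order $q$, we obtain a free action of $\mathbb Z_q^t$. In that case $\mathbb Ef(x)$ denotes the average of $f$ over the orbit of $x$.

### 1.2 Background

A *partial sign matrix* is a map $A:\mathcal X\times\mathcal Y\to\{-1,1,*\}$. An input $(x,y)$ is *valid* if $A(x,y)\ne *$. The matrix is an *$n$-bit problem* if $|\mathcal X|=|\mathcal Y|=2^n$.

When there are $t$ instances, Alice holds $x\in\mathcal X^t$, Bob holds $y\in\mathcal Y^t$, and every $(x_i,y_i)$ is promised to be valid. The *answer* is the corner $g$ with $A(x_i,y_i)=(-1)^{g_i}$ for all $i$. Alice produces the output of a protocol and is not charged for it. This convention changes $\mathrm R$ and $\mathrm U$ by at most one bit.

Let $\mathrm U_t(A)$ be the least cost of a private-coin protocol that, on every $t$ valid inputs, outputs the answer with probability greater than $2^{-t}$. Thus $\mathrm U_1=\mathrm U$.

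**Definition 1.1** ($t$-fold sign-rank). *Let $\mathbf{rk}_t(A)$ be the least $k$ for which there are maps $\psi:\mathcal Y^t\to\mathbb R^k$ and $\phi_g:\mathcal X^t\to\mathbb R^k$, one for each corner $g$, such that $\sum_g\phi_g=0$ and $\langle\phi_g(x),\psi(y)\rangle>0$ whenever $(x,y)$ has answer $g$.*

For $t=1$ this is the usual sign-rank $\mathbf{rk}_\pm(A)$. The argument of Paturi and Simon [PS86] extends to every $t$.

**Lemma 1.2.** $\log\mathbf{rk}_t(A)\le \mathrm U_t(A)\le\log\mathbf{rk}_t(A)+2$.

*Proof.* In a private-coin protocol of cost $c$, the probability of transcript $\tau$ and output $g$ factors as $\alpha_{\tau,g}(x)\beta_\tau(y)$. There are at most $2^c$ transcripts. Put $\psi=(\beta_\tau)_\tau$ and $\phi_g=(\alpha_{\tau,g}-2^{-t}\sum_{h}\alpha_{\tau,h})_\tau$. Then $\sum_g\phi_g=0$ and $\langle\phi_g,\psi\rangle=\Pr[\text{output }g]-2^{-t}$.

Conversely, Bob samples $j\in[k]$ with probability proportional to $|\psi(y)_j|$, and sends $j$ together with the sign $b$ of that coordinate. Alice outputs $g$ with probability $2^{-t}+\eta\, b\,\phi_g(x)_j$, where $\eta=\eta(x)>0$ is small. ∎

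### 1.3 Communication complexity

**Definition 1.3** (Linking). *An $s$-linking protocol for $A$ is a deterministic protocol on $s$ valid inputs, at the end of which Alice names an index $i$ and a Boolean function $f$ such that the answer $g$ satisfies $g_i=f((g_j)_{j\ne i})$.*

For $s=2$, this means that Alice learns one of $g_1$, $g_2$, and $g_1\oplus g_2$.

**Theorem 1.4** (Linking versus unbounded error). *For every $s\ge2$ and all sufficiently large $n$, there is a partial $n$-bit problem $A$ such that*

*(i) $A$ has an $s$-linking protocol consisting of a single message of $O_s(1)$ bits from Bob. For $s=2$, 32 bits suffice.*

*(ii) $\mathrm U(A)\ge(1-\frac1s)(\log n-\log\log n)-O_s(1)$.*

A direct product theorem would say that the success probability decays with the number of instances. Here it does not decay at all, even when the communication budget is too small to gain any advantage on one instance.

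**Corollary 1.5.** *Let $A$ be the problem of Theorem 1.4 for $s=2$. For every $t$, a deterministic protocol of cost $33(t-1)$ narrows the answer to $t$ valid inputs down to two candidates. Hence, if $33(t-1)\le c<\mathrm U(A)$, the best worst-case success probability of a private-coin protocol of cost $c$ on $t$ instances is exactly $\frac12$.*

The next proposition shows that Theorem 1.4 implies the separation of [HHM23]. It also shows that the order $\log n$ is optimal, and that the leading constant tends to the optimal one as $s$ grows.

**Proposition 1.6.** *If a partial $n$-bit problem $A$ has an $s$-linking protocol of cost $c$, then $\mathrm R(A)\le sc$ and $\mathrm U(A)\le\log n+c+\log s+2$.*

Listing candidate answers to several instances, or excluding one, are the *enumeration* and *elimination* problems of Ambainis et al. [ABG+01]. Beimel, Ben Daniel, Kushilevitz, and Weinreb [BBKW14] characterized the randomized complexity of elimination by that of one instance. Proposition 1.6 is a simple result of the same kind, and its averaging argument goes back to Ko [Ko83].

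Deterministic savings for partial functions are classical. The amortized cost can be $O(1)$ when one instance costs $\Theta(\log n)$ [FKNN95]. We believe that a gap between deterministic elimination and deterministic computation also appears in [BBKW14], and we claim no novelty for such a gap. The point of Theorem 1.4 is that one instance is hard even with *unbounded error*. By Proposition 1.6, no method that also bounds $\mathrm R$ from below could prove this.

### 1.4 Rotations in place of antipodes

**Definition 1.7.** *For $|\lambda|=1$, $\lambda\ne1$, and $0<\delta\le|1-\lambda|/2$, define the $\mathbf S\times\mathbf S$ partial sign matrix*
$$\mathrm{Rot}^d_{\lambda,\delta}(x,y)=\begin{cases}1&\|y-x\|<\delta\\-1&\|y-\lambda x\|<\delta\\ *&\text{otherwise.}\end{cases}$$

For $\lambda=-1$ this is the gap inner product matrix in $\mathbb R^{2d}$ with threshold $1-\delta^2/2$. Its sign-rank is $2d$ for every $\delta$ [HHM23, Theorem 1.5]. Later work sharpened the resulting bound for Gap Hamming Distance and developed the antipodal method for general matrices [FHV26, BHH+26]. We vary both the symmetry and the number of instances.

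**Theorem 1.8** ($t$-fold sign-rank of a rotation). *Let $\lambda$ have prime order $p$, and let $d,t\ge1$. Then*
$$\frac{2d}{p^t-p^{t-1}}\le\mathbf{rk}_t(\mathrm{Rot}^d_{\lambda,\delta})\le2\left\lceil\frac{t(d-1)+1}{p^t-1}\right\rceil+2.$$
*The lower bound holds for every $\delta$, even after restricting the rows and columns to a $\frac\delta2$-net. The upper bound holds when $\delta$ is sufficiently small in terms of $p,d,t$.*

For such small $\delta$, Lemma 1.2 gives
$$0\le \mathrm U_t(\mathrm{Rot}^d_{\lambda,\delta})-\max\{0,\log d-t\log p\}\le\log t+5.$$
An $s$-linking protocol lets Alice guess the answer with probability $2^{1-s}$, so it costs at least $\mathrm U_s$. For $p=2$, Theorem 1.8 bounds this from below by $\log d-s+2$. The gap inner product matrix therefore cannot serve in Theorem 1.4. Nor can Gap Hamming Distance with a fixed gap, into which that matrix embeds [HHM23, Lemma 3.2].

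For a single instance we can treat every $\lambda$. Let $r(d,\lambda)$ be the minimum of $\mathbf{rk}_\pm(\mathrm{Rot}^d_{\lambda,\delta})$ over $\delta$. The minimum is attained for all sufficiently small $\delta$.

**Theorem 1.9** (Which rotations are hard). *Let $|\lambda|=1$ and $\lambda\ne1$.*

*(i) If $\lambda$ has prime-power order $q=p^e$, then*
$$\frac{d}{e(q-q/p)}\le r(d,\lambda)\le2\left\lceil\frac d{q-1}\right\rceil+2.$$

*(ii) If the order of $\lambda$ is finite and not a prime power, then $r(d,\lambda)\le4$.*

*(iii) If the order of $\lambda$ is infinite or greater than $2d$, then $r(d,\lambda)\le3$.*

In particular, an arbitrarily small change in the angle takes $r$ from $2d$ to at most 3.

The topology behind (i) and (ii) is classical and goes back to Munkholm [Mun70] and to Conner and Floyd [CF59]. Part (ii) is also close to the work of Raanes [Raa26], who used Borsuk graphs for $\mathbb Z_2$, $\mathbb Z_p$, and $\mathbb Z_{2p}$ to refute the weak Hedetniemi conjecture. That construction combines two different graphs associated with two different primes. Theorem 1.4 combines a problem with itself, uses only $p$-groups, and does not depend on (ii).

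### 1.5 Colouring the square of a graph

The *product* of two hypergraphs has the sets $e\times f$ as its edges, where $e$ and $f$ are edges of the factors. Berge and Simonovits conjectured that its chromatic number is large whenever those of the factors are. Mubayi and Rödl [MR07] refuted this using hypergraphs with large edges.

For two different graphs, a counterexample follows from [Raa26], since $e\times f$ contains an edge of the categorical product. This route says nothing about squares, because the categorical square of $H$ has chromatic number $\chi(H)$. Our protocol handles squares.

**Corollary 1.10.** *There are finite graphs $H=(V,E)$ of arbitrarily large chromatic number for which $V\times V$ has a colouring with $2^{32}$ colours such that, for all $e,f\in E$, no three points of $e\times f$ have the same colour.*

## 2 Proof of Theorem 1.8

We must place $\mathbf{rk}_t(\mathrm{Rot}^d_{\lambda,\delta})$ between $2d/(p^t-p^{t-1})$ and $2\lceil M/(p^t-1)\rceil+2$, where
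$$M:=t(d-1)+1.$$
The lemmas are stated for more general $\lambda$, as they are used again in Section 5.

### 2.1 Upper bound

We begin with $M$ functions that transform by prescribed characters and have no common zero. The construction comes from the staircase triangulation of a product of simplices.

**Lemma 2.1.** *Let $\lambda$ have finite order $q\ge 2$, and let $\chi_1,\dots,\chi_M\in\mathbb Z_q^t$. There are functions $c_1,\dots,c_M:\mathbf S^t\to\mathbb C$ such that, for all $x,y,g$,*

*(a) $c_r(g\cdot x)=\lambda^{\langle\chi_r,g\rangle}c_r(x)$;*

*(b) $\sum_r|c_r(x)|=1$;*

*(c) $\sum_r|c_r(x)-c_r(y)|\le8Mqt\operatorname{dist}(x,y)$.*

*Proof.* For $z\in\mathbf S$, divide $[0,1)$ into consecutive half-open intervals $I_1(z),\dots,I_d(z)$ of lengths $|z(1)|^2,\dots,|z(d)|^2$. For $\alpha\in[d]^t$, let $w_\alpha(x)$ be the length of $\bigcap_iI_{\alpha_i}(x_i)$. These weights are invariant under the action and sum to 1. Moreover, $w_\alpha(x)\le|x_i(\alpha_i)|$ for every $i$.

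Define the *level* of $\alpha$ to be $1+\sum_i(\alpha_i-1)\in[M]$. As a point moves from left to right through $[0,1)$, the index of the interval containing it never decreases in any of the $t$ partitions. Hence each level contains at most one $\alpha$ with $w_\alpha(x)>0$.

Represent the coordinates $\chi_{r,i}$ by integers in $\{0,\dots,q-1\}$, and set
$$c_r(x)=\sum_{\alpha\text{ of level }r}w_\alpha(x)\prod_{i=1}^t\left(\frac{x_i(\alpha_i)}{|x_i(\alpha_i)|}\right)^{\chi_{r,i}},$$
where a term of weight zero is read as zero. Properties (a) and (b) follow.

For (c), let $\varepsilon=\operatorname{dist}(x,y)$. An endpoint of an interval is the squared norm of a coordinate projection, so it moves by at most $2\varepsilon$. Thus $|w_\alpha(x)-w_\alpha(y)|\le4\varepsilon$. This bounds the change in the term indexed by $\alpha$ if one of the two weights is zero.

If both weights are positive, use $w_\alpha(x)\le|x_i(\alpha_i)|$ and the inequality
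$$\left|\frac z{|z|}-\frac{z'}{|z'|}\right|\le\frac{2|z-z'|}{|z|}\qquad(z,z'\in\mathbb C\setminus\{0\}).$$
They show that the term changes by at most $4\varepsilon+2qt\varepsilon\le4qt\varepsilon$. At most $2M$ terms are nonzero at $x$ or at $y$, which proves (c). ∎

Next we pass from a continuous map to a representation.

**Lemma 2.2.** *Let $\lambda\neq1$ have any order. Suppose that $F:\mathbf S^t\to\mathbb R^k$ is continuous and that, for every $x$, the values $F(g\cdot x)$ at the corners $g$ are not all equal. Then $\mathbf{rk}_t(\mathrm{Rot}^d_{\lambda,\delta})\le k+1$ for all sufficiently small $\delta$.*

*Proof.* Fix $x$. Let $\bar F$ be the average of $F(g\cdot x)$ over the corners, let $v_g=F(g\cdot x)-\bar F$, and let $V>0$ be the average of $\|v_g\|^2$. The affine functions
$$\ell_g(w)=\langle v_g,w-\bar F\rangle+V-\|v_g\|^2$$
sum to zero and satisfy $\ell_g(F(g\cdot x))=V$.

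By compactness, $V$ is bounded away from zero and the $v_g$ are bounded, uniformly in $x$. Since $F$ is uniformly continuous, for small $\delta$ we have $\ell_g(F(y))>0$ whenever $\operatorname{dist}(y,g\cdot x)<\delta$. Take $\psi(y)=(F(y),1)$, and let $\phi_g(x)$ be the coefficient vector of $\ell_g$. ∎

**Claim 2.3.** *Let $\lambda$ have finite order $q\ge2$, and put $m=\lceil M/(q^t-1)\rceil$. Then $\mathbf{rk}_t(\mathrm{Rot}^d_{\lambda,\delta})\le2m+2$ for all sufficiently small $\delta$.*

*Proof.* Choose $M$ distinct pairs $(j_r,\chi_r)\in[m]\times(\mathbb Z_q^t\setminus\{0\})$, and apply Lemma 2.1. Let $a:\mathbf S^t\to\mathbb C^m$ have $j$-th coordinate $\sum_{r:j_r=j}c_r$. Orthogonality of characters gives $\mathbb Ea=0$ and $\mathbb E\|a\|^2=\sum_r|c_r|^2>0$. Hence
$$u=\left(a,\ \|a\|^2-\mathbb E\|a\|^2\right):\mathbf S^t\to\mathbb R^{2m+1}$$
is continuous, vanishes nowhere, and satisfies $\mathbb Eu=0$.

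Fourier expansion along the orbits gives $u=\sum_{\chi\ne0}u_\chi$, where each $u_\chi$ is continuous and $u_\chi(g\cdot x)=\lambda^{\langle\chi,g\rangle}u_\chi(x)$. Define
$$F=\sum_{\chi\ne0}\frac{u_\chi}{\sum_{i=1}^t(\lambda^{\langle\chi,e_i\rangle}-1)},$$
where $e_1,\dots,e_t$ is the standard basis. Each denominator has negative real part. The terms for $\chi$ and $-\chi$ are conjugate, so $F$ is real. By construction,
$$\sum_i\bigl(F(e_i\cdot x)-F(x)\bigr)=u(x)\ne0,$$
and Lemma 2.2 applies. ∎

### 2.2 Lower bound

The first step adapts the smoothing argument of [HHM23].

**Lemma 2.4.** *Let $\lambda$ have finite order, let $N$ be a $\frac\delta2$-net, and let $A$ be the restriction of $\mathrm{Rot}^d_{\lambda,\delta}$ to $N\times N$. For $k=\mathbf{rk}_t(A)$, there is a continuous map $\Psi:\mathbf S^t\to\mathbb R^k$ that is not constant on any orbit.*

*Proof.* Take $\phi_g$ and $\psi$ as in Definition 1.1, and put
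$$\Psi(z)=\sum_{y\in N^t}\max\left\{0,\tfrac\delta2-\operatorname{dist}(z,y)\right\}\psi(y).$$
Given $z$, choose $x\in N^t$ with $\operatorname{dist}(x,z)<\delta/2$. For a corner $g$, at least one $y$ has positive weight in $\Psi(g\cdot z)$. Every such $y$ satisfies $\operatorname{dist}(y,g\cdot x)<\delta$, so $(x,y)$ has answer $g$. Therefore $\langle\phi_g(x),\Psi(g\cdot z)\rangle>0$. If $\Psi$ were constant on the orbit of $z$, summing over $g$ would contradict $\sum_g\phi_g=0$. ∎

The second step is a characteristic class computation of a standard type [FH88, MVZ06]. We use the following facts [Hat02, MS74].

- A complex vector bundle with a nowhere-zero section has zero top Chern class. A real one has zero top Stiefel–Whitney class.
- Let $p$ be odd, and let $L_i$ be the line bundle over the product of lens spaces $(\mathbf S/\mathbb Z_p)^t$ associated with the character $g\mapsto\lambda^{g_i}$. The first Chern classes $\xi_i$ of the $L_i$ generate the subring $\mathbb F_p[\xi_1,\dots,\xi_t]/(\xi_1^d,\dots,\xi_t^d)$ of the mod $p$ cohomology.
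- For $p=2$, the first Stiefel–Whitney classes of the corresponding real line bundles generate $\mathbb F_2[\xi_1,\dots,\xi_t]/(\xi_1^{2d},\dots,\xi_t^{2d})$.

**Claim 2.5.** *Let $\lambda$ have prime order $p$. If a continuous map $\Psi:\mathbf S^t\to\mathbb R^k$ is not constant on any orbit, then $k(p^t-p^{t-1})\ge2d$.*

*Proof.* For $\chi\ne0$, put
$$\widehat\Psi_\chi(z)=\sum_{g}\lambda^{-\langle\chi,g\rangle}\Psi(g\cdot z),\tag{1}$$
where $g$ ranges over the whole group. These maps have no common zero, and $\widehat\Psi_\chi(g\cdot z)=\lambda^{\langle\chi,g\rangle}\widehat\Psi_\chi(z)$.

Suppose first that $p$ is odd. Let $\Xi$ contain one vector from each pair $\{\chi,-\chi\}$ of nonzero vectors. Since $\widehat\Psi_{-\chi}$ is the conjugate of $\widehat\Psi_\chi$, the maps indexed by $\Xi$ still have no common zero. They form a nowhere-zero section of a sum of line bundles, with $k$ summands for each $\chi\in\Xi$. Its top Chern class is represented by
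$$P=\prod_{\chi\in\Xi}\langle\chi,\xi\rangle^k,\qquad \xi=(\xi_1,\dots,\xi_t).$$
Thus every monomial of $P$ has an exponent of at least $d$.

Exactly $(p-1)p^{t-i}/2$ members of $\Xi$ have their first nonzero coordinate in position $i$. The lexicographically leading monomial of $P$ is therefore $\prod_i\xi_i^{k(p-1)p^{t-i}/2}$. Its largest exponent is that of $\xi_1$, which gives $k(p-1)p^{t-1}/2\ge d$.

For $p=2$, the maps (1) are real. Use all nonzero $\chi$ and the top Stiefel–Whitney class. The leading monomial is $\prod_i\xi_i^{k2^{t-i}}$, and so $k2^{t-1}\ge2d$. ∎

Claim 2.3, Lemma 2.4, and Claim 2.5 together prove Theorem 1.8.

## 3 Proof of Theorem 1.4

We need an $n$-bit problem with an $s$-linking protocol of constant cost and with sign-rank $\Omega_s((n/\log n)^{1-1/s})$. Fix $s\ge2$ and an odd prime $p$, and set
$$\lambda=e^{2\pi i/p},\qquad d=\left\lfloor\frac{p^s-1}{2s}\right\rfloor,\qquad\delta=\frac1{24s^2p^{3s+3}}.\tag{2}$$
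Then $d\ge1$ and $\delta\le 2/p\le|1-\lambda|/2$. The problem $A$ will be a finite submatrix of $\mathrm{Rot}^d_{\lambda,\delta}$.

### 3.1 Upper bound

The map in Claim 2.3 takes different values at some corners, but it gives no constant bound on the precision needed to see the difference. We now build functions whose relevant differences lie in $[\frac1s,1]$. Their values may be large, but Bob will only need to send them modulo 2.

We call these functions *clocks*. In the simplest case, a clock counts the steps along an orbit until the next marked point. It changes by exactly one at every step, except when it passes the mark. Such functions are familiar from marker arguments in topological dynamics [Lin99]. We use two disjoint systems of fractional marks, so that every point is unmarked in at least one of them.

**Lemma 3.1.** *There are $12sp^{3s+1}$-Lipschitz functions $\mu^+,\mu^-:\mathbf S^s\to[0,\infty)$ such that $\mathbb E\mu^+=\mathbb E\mu^-=1$ and $\mu^+\mu^-=0$ everywhere.*

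*Proof.* Here $M=s(d-1)+1\le(p^s-1)/2$. We can therefore choose nonzero $\chi_1,\dots,\chi_M\in\mathbb F_p^s$ such that the $2M$ vectors $\pm\chi_r$ are distinct. Apply Lemma 2.1 with $t=s$, and put $a=\operatorname{Re}\sum_rc_r$. Then $|a|\le1$, $\mathbb Ea=0$, and $a$ is $\Lambda$-Lipschitz for $\Lambda=8Mps$.

The normalized Fourier coefficient of $g\mapsto a(g\cdot x)$ at $\chi_r$ is $c_r(x)/2$. Consequently,
$$\mathbb E|a|\ge\max_r\frac{|c_r|}2\ge\frac1{2M}.$$
Define
$$\mu^\pm=\frac{|a|\pm a}{\mathbb E|a|}.$$
Only the Lipschitz bound needs checking. The numerator is at most 2 and is $2\Lambda$-Lipschitz. The denominator is at least $1/(2M)$ and is $\Lambda$-Lipschitz. The quotient thus has Lipschitz constant at most
$$4M\Lambda+8M^2\Lambda\le96M^3ps\le12sp^{3s+1}.\qquad∎$$

**Lemma 3.2** (Clocks). *For every ordered basis $h_1,\dots,h_s$ of $\mathbb F_p^s$, there are $2s$ functions $F^\pm_1,\dots,F^\pm_s:\mathbf S^s\to\mathbb R$ with the following properties.*

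*(a) Each is $6sp^{3s+3}$-Lipschitz.*

*(b) For every $x\in\mathbf S^s$, there are an index $i$ and a sign $\sigma$ such that*
$$\frac1s\le F_i^\sigma(x)-F_i^\sigma(h_i\cdot x)\le1.$$

*Proof.* Fix a sign $\sigma$ and omit it from the notation. Starting from $\rho_0=\mu^\sigma$, define for $i=1,\dots,s$
$$\rho_i(x)=\frac1p\sum_{j=0}^{p-1}\rho_{i-1}\bigl((jh_i)\cdot x\bigr),\qquad\nu_i=\frac{\rho_{i-1}}{\max\{\rho_i,1\}},\qquad F_i(x)=\frac1p\sum_{j=0}^{p-1}j\,\nu_i\bigl((jh_i)\cdot x\bigr).$$
Since the $h_i$ form a basis, $\rho_s=\mathbb E\mu^\sigma=1$.

Shifting the summation index and using the invariance of $\rho_i$ under $h_i$, we obtain
$$F_i(x)-F_i(h_i\cdot x)=\frac1p\sum_{j=0}^{p-1}\nu_i\bigl((jh_i)\cdot x\bigr)-\nu_i(x)=\frac{\rho_i(x)-\rho_{i-1}(x)}{\max\{\rho_i(x),1\}}.\tag{3}$$
The last expression is always at most 1.

For (b), choose $\sigma$ with $\mu^\sigma(x)=0$. Let $i\ge1$ be the least index with $\rho_i(x)\ge i/s$, which exists because $\rho_s=1$. Then $\rho_{i-1}(x)\le(i-1)/s$. If $\rho_i(x)\le1$, the value of (3) is $\rho_i(x)-\rho_{i-1}(x)\ge1/s$. If $\rho_i(x)>1$, its value is
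$$1-\frac{\rho_{i-1}(x)}{\rho_i(x)}\ge1-\frac{s-1}s=\frac1s.$$

For (a), let $L=12sp^{3s+1}$. Averaging over isometries shows that every $\rho_i$ is $L$-Lipschitz. Also $\rho_{i-1}\le p\rho_i$, so $0\le\nu_i\le p$. With $D=\max\{\rho_i,1\}$, we have
$$\nu_i(x)-\nu_i(y)=\frac{\rho_{i-1}(x)-\rho_{i-1}(y)-\nu_i(y)\bigl(D(x)-D(y)\bigr)}{D(x)}.$$
Hence $\nu_i$ is $(p+1)L$-Lipschitz. The Lipschitz constant of $F_i$ is then at most $\frac{p-1}2(p+1)L\le6sp^{3s+3}$. ∎

**Claim 3.3.** *With the parameters (2), $\mathrm{Rot}^d_{\lambda,\delta}$ has an $s$-linking protocol in which Bob sends $O_s(1)$ bits. For $s=2$, he sends 32 bits.*

*Proof.* Let $\mathcal F$ consist of the clocks of Lemma 3.2 for all ordered bases of $\mathbb F_p^s$ whose vectors lie in $\{-1,0,1\}^s$. Then $|\mathcal F|\le2s\cdot3^{s^2}$, regardless of $p$.

For each $F\in\mathcal F$, Bob sends $\lfloor4sF(y)\rfloor$ modulo $8s$. This gives Alice a point $b_F$ of the circle $\mathbb R/2\mathbb Z$ at distance less than $\frac1{4s}$ from $F(y)$. She *keeps* a corner $g$ if, for every $F\in\mathcal F$, the distance on this circle between $F(g\cdot x)$ and $b_F$ is less than $\frac1{2s}$.

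The true answer $g$ is kept. Indeed, $\operatorname{dist}(y,g\cdot x)<\delta$, so Lemma 3.2(a) and (2) give $|F(g\cdot x)-F(y)|\le\frac1{4s}$.

Suppose that Alice keeps corners $g^{(0)},\dots,g^{(s)}$ that are affinely independent over $\mathbb F_p$. The vectors $h_i=g^{(i)}-g^{(0)}$ form one of the bases used in $\mathcal F$. Lemma 3.2(b), applied at the point $g^{(0)}\cdot x$, gives $F\in\mathcal F$ and $i$ with
$$F(g^{(0)}\cdot x)-F(g^{(i)}\cdot x)\in\left[\tfrac1s,1\right].$$
These two values are at distance at least $\frac1s$ in $\mathbb R/2\mathbb Z$. They cannot both be at distance less than $\frac1{2s}$ from $b_F$, which is a contradiction.

The kept corners therefore lie in an affine hyperplane $\sum_j\beta_jg_j=\beta_0$ over $\mathbb F_p$, which Alice can find. She names an index $i$ with $\beta_i\ne0$. The equation determines $g_i$ from the other coordinates.

When $s=2$, any three corners consist of one corner and its two neighbours, so the four bases $(\pm e_1,\pm e_2)$ suffice. The clock $F_1^\sigma$ depends only on $\sigma$ and $h_1$. The clock $F_2^\sigma$ depends only on $\sigma$ and $h_2$, because $\rho_1$ is the same for $h_1=e_1$ and $h_1=-e_1$. This leaves eight clocks, each costing four bits. ∎

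### 3.2 Lower bound

Let $N$ be a $\frac\delta2$-net of size at most $(1+4/\delta)^{2d}$. By (2), $\log|N|\le C_s\,p^s\log p$ for a constant $C_s$. For sufficiently large $n$, Bertrand's postulate provides an odd prime
$$p=\Omega_s\bigl((n/\log n)^{1/s}\bigr)\qquad\text{with}\qquad C_s\,p^s\log p\le n.$$
Let $A$ be the restriction of $\mathrm{Rot}^d_{\lambda,\delta}$ to $N\times N$, padded with rows and columns of $*$ to size $2^n\times2^n$.

Claim 3.3 proves part (i) of the theorem. Theorem 1.8 with $t=1$ gives
$$\mathbf{rk}_\pm(A)\ge\frac{2d}{p-1}=\Omega_s(p^{s-1})=\Omega_s\bigl((n/\log n)^{1-1/s}\bigr).$$
Part (ii) follows from Lemma 1.2. ∎

## 4 Consequences and optimality of linking

*Proof of Corollary 1.5.* The players process the instances in order. They maintain a *pivot*, an instance such that Alice knows all answers processed so far as functions of its answer. The first instance is the initial pivot.

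At each step they run the 2-linking protocol on the pivot and the next instance. Alice can then express one of these two answers as a function of the other. The latter instance becomes the pivot, and she identifies it to Bob with one bit. At the end, the two possible answers to the pivot give two candidates, at a total cost of $33(t-1)$.

Choosing one of the candidates at random succeeds with probability at least $\frac12$. Suppose that a protocol of cost $c$ succeeded with probability greater than $\frac12$ on every $t$ valid inputs. Fixing $t-1$ of the inputs would give $\mathrm U(A)\le c$. ∎

*Proof of Proposition 1.6.* A *helper* consists of a position $i\in[s]$ and fixed valid inputs for the other $s-1$ positions. It *resolves* a valid input $w$ if the linking protocol, run with $w$ in position $i$, names $i$. In that case Alice learns $A(w)$, since she knows the answers to the fixed inputs.

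Take any distribution on valid inputs and run the protocol on $s$ independent samples. Some index is named with probability at least $1/s$. By averaging over the other samples, some helper resolves a set of measure at least $1/s$. The minimax theorem now gives a distribution on helpers that resolves each valid input with probability at least $1/s$.

With shared randomness, the players try $s$ independent helpers, and Alice guesses at random if none resolves the input. The error is at most $\frac12(1-\frac1s)^s<\frac13$. Thus $\mathrm R(A)\le sc$.

Since $2^{2n}(1-\frac1s)^{2sn}<1$, there is a list of $2sn$ helpers that together resolve all valid inputs. Alice privately samples one from the list and sends its index, and the players run the protocol. She outputs the answer if the input is resolved, and a random sign otherwise. This succeeds with probability greater than $\frac12$ and costs at most $\lceil\log(2sn)\rceil+c$. ∎

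*Proof of Corollary 1.10.* Take $A$ and $N$ from Section 3 with $s=2$. Let $V=N$, and join $y$ to $y'$ if some row $x$ satisfies $\{A(x,y),A(x,y')\}=\{-1,1\}$.

In a proper colouring of this graph $H$, no row has both signs on one colour class. Hence $A$ has a completion with at most $\chi(H)$ distinct columns, and $\chi(H)\ge\mathbf{rk}_\pm(A)$. This is unbounded as $n$ grows.

Colour each point of $V\times V$ by Bob's 32-bit message. Let $e$ and $f$ be edges witnessed by rows $x_1$ and $x_2$. When Alice holds $(x_1,x_2)$, the four points of $e\times f$ have four different answers. A message is compatible with at most two answers, so no three of these points share a colour. ∎

## 5 Proof of Theorem 1.9

For prime powers we use a classical consequence of the Thom isomorphism in equivariant K-theory. For a unitary representation $V$ of a finite group $G$, let $\operatorname{eu}(V)=\sum_j(-1)^j\bigwedge^jV$ in the complex representation ring of $G$. Its character at $g$ is $\det(1-g|_V)$.

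**Theorem 5.1** (see [AT69]). *If there is a continuous equivariant map from the unit sphere of $V$ to the unit sphere of a unitary representation $W$, then $\operatorname{eu}(V)$ divides $\operatorname{eu}(W)$ in the representation ring.*

*Proof of Theorem 1.9.*

**Prime-power order.** The upper bound is Claim 2.3 with $t=1$. For the lower bound, let $k=r(d,\lambda)$. Lemma 2.4 gives a continuous map $\Psi:\mathbf S\to\mathbb R^k$ that is not constant on any orbit.

After normalization, the Fourier coefficients (1) give an equivariant map from $\mathbf S$ to the unit sphere of $W=\bigoplus_{j=1}^{q-1}\mathbb C^k$. Here the generator of $\mathbb Z_q$ acts on the $j$-th summand by $\lambda^j$. Apply Theorem 5.1 and evaluate characters at the generator. We find that $(1-\lambda)^d$ divides
$$\prod_{j=1}^{q-1}(1-\lambda^j)^k=q^k$$
in $\mathbb Z[\lambda]$. The field $\mathbb Q(\lambda)$ has degree $q-q/p$, and the norm of $1-\lambda$ is $p$. Taking norms gives $d\le ek(q-q/p)$.

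**Other finite orders.** We follow Conner and Floyd [CF59]. Write the order as $q=q_1q_2$, with $q_1,q_2>1$ coprime. Let $\Sigma$ be the unit sphere of $\mathbb C^2$, and let $\mathbb Z_q$ act on it through
$$T(z_1,z_2)=(e^{2\pi i/q_1}z_1,\ e^{2\pi i/q_2}z_2).$$
The map $T$ preserves orientation and has no fixed point. The action is free wherever $z_1z_2\ne0$.

Choose positive integers $m_1,m_2$ with $m_j\equiv1\pmod{q_j}$ and $m_j\equiv0\pmod{q_{3-j}}$. Multiplying the argument of each $z_j$ by $m_j$ gives an equivariant self-map of $\Sigma$. Its degree $m_1m_2$ is divisible by $q$. Altering it equivariantly on the $q$ disjoint translates of a small ball in the free part changes the degree by any desired multiple of $q$. There is therefore an equivariant map $h:\Sigma\to\Sigma$ of degree zero, and $h$ is null-homotopic.

Give $\mathbf S$ a finite cell structure whose cells are freely permuted by $\mathbb Z_q$, and choose any equivariant map from its vertices to $\Sigma$. Suppose that an equivariant map $F$ has been defined on the $j$-skeleton. Then $h\circ F$ is equivariant and is null-homotopic on the boundary of every $(j+1)$-cell. Extend it over one cell in each orbit, and over the others by equivariance. After finitely many steps we obtain a continuous $F:\mathbf S\to\Sigma$ with $F(\lambda x)=TF(x)\ne F(x)$.

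Regard $\Sigma$ as a subset of $\mathbb R^4$, and put $\phi(x)=F(x)-F(\lambda x)$. Then
$$\langle\phi(x),F(x)\rangle=-\langle\phi(x),F(\lambda x)\rangle=\tfrac12\|\phi(x)\|^2>0.$$
By compactness and uniform continuity, $\langle\phi(x),F(y)\rangle$ has the required sign on all valid inputs once $\delta$ is small.

**Large or infinite order.** Put
$$a(x)=\operatorname{Re}\sum_{j=1}^dx(j)^j,\qquad u(x)=\Bigl(a(x),\ a(x)^2-\tfrac12\sum_{j=1}^d|x(j)|^{2j}\Bigr).$$
The map $u:\mathbf S\to\mathbb R^2$ vanishes nowhere. For each $x$, the function $\theta\mapsto u(e^{i\theta}x)$ is a trigonometric polynomial of degree at most $2d$ with zero constant term. Write it as $\sum_{0<|\ell|\le2d}u_\ell(x)e^{i\ell\theta}$.

Since $\lambda^\ell\ne1$ for these $\ell$, we may define the continuous real map
$$F=\sum_{0<|\ell|\le2d}\frac{u_\ell}{\lambda^\ell-1}.$$
It satisfies $F(\lambda x)-F(x)=u(x)\ne0$. Lemma 2.2 gives $r(d,\lambda)\le3$. ∎

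## 6 Concluding remarks

Theorem 1.4 and Proposition 1.6 determine the largest unbounded-error complexity compatible with constant-cost linking up to a constant factor. They do not determine the leading constant for any fixed $s$.

**Question 6.1.** *Is there a partial $n$-bit problem with a 2-linking protocol of constant cost and $\mathrm U(A)\ge(1-o(1))\log n$?*

The constant $\frac12$ in our example has a topological cause. By Theorem 1.8, a 2-linking protocol of constant cost for a rotation of prime order $p$ forces $d=O(p^2)$. For narrow promises, the sign-rank of one instance is then $O(d/p+1)=O(\sqrt d)$.

The two bounds in Theorem 1.8 agree up to a constant factor for each fixed $t$, but they can differ by a factor of order $t$. This leaves a gap even for the original gap inner product matrix.

**Question 6.2.** *For $\lambda=-1$ and sufficiently small $\delta$, is $\mathbf{rk}_t(\mathrm{Rot}^d_{\lambda,\delta})=O(1+d/2^t)$?*

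Finally, all our examples are partial matrices whose promise narrows as the dimension grows. Theorem 1.4 uses $\delta=d^{-O_s(1)}$, and we have not optimized the exponent.

**Problem 6.3.** *For $\lambda=e^{2\pi i/p}$ and $d=(p^2-1)/4$, determine how large $\delta$ can be while $\mathrm{Rot}^d_{\lambda,\delta}$ still has a 2-linking protocol of constant cost.*
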